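# Optimal Sets of Vector-Output ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the set of global minimizers of a two-layer ReLU network with weight decay and any number $c$ of outputs. Mishkin and Pilanci showed that for $c=1$ this set is parameterized by a polytope, and left vector outputs open. We show that the polytope is replaced by a compact affine section of a product of completely positive cones. These cones have order at most $c$, whatever the sample size and input dimension. We then prove the converse: up to affine isomorphism, every affine image of such a section is the set of test predictions of the optimal networks for some dataset in dimension $c+7$. Each additional output strictly enlarges this class, and a semidefinite representation exists for all datasets if and only if $c\le4$. We also disprove the conjecture of Mishkin and Pilanci that the min-norm regularization path is always continuous.

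## 1. Introduction

Training a neural network need not single out one model. Even with weight decay, many networks can attain the least objective value, and they may disagree on new inputs. For two-layer ReLU networks with one output, this ambiguity is well understood. Mishkin and Pilanci (2023, Theorem 4.1) proved that optimal neurons point in finitely many directions and that their squared magnitudes range over a polytope, much as for the lasso (Tibshirani, 2013). They posed the extension to several outputs, which covers multi-class and multi-task models, as an open problem. We solve it here.

The scalar argument finds one direction for each activation pattern and sign. With several outputs, a single pattern can hold a continuum of optimal directions. We show that this continuum is polyhedral and of low dimension, and that only its second moments affect the fit.

Consider inputs $Z\in\mathbb R^{n\times d}$ with $Z\ne0$, targets $Y\in\mathbb R^{n\times c}$, and $\lambda>0$. A network $\theta=(u_j,v_j)_{j=1}^m$ with $u_j\in\mathbb R^d$ and $v_j\in\mathbb R^c$ has prediction and objective

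$$
f_\theta(Z)=\sum_{j=1}^m (Zu_j)_+v_j^\top,\qquad
J(\theta)=\frac12\|f_\theta(Z)-Y\|^2+\frac\lambda2\sum_{j=1}^m\big(\|u_j\|^2+\|v_j\|^2\big). \tag{1}
$$

Let $\mathcal O_m$ be the set of minimizers at width $m$. We call a network *optimal* if it minimizes $J$ over all widths, and write $m^*$ for the least width of an optimal network. For test inputs $Z'\in\mathbb R^{n'\times d}$, the *prediction set* is

$$
\mathcal P(Z')=\{f_\theta(Z'):\theta\text{ is optimal}\}.
$$

Our results are stated through the completely positive cone $\mathrm{CP}_r$, which consists of the finite sums $\sum_jx_jx_j^\top$ with $x_j\in\mathbb R^r_+$.

- For every $m\ge m^*$, we identify $\mathcal O_m$ with the nonnegative factorizations of the points of a compact convex set
$$
\mathcal M=\Big\{(M_1,\dots,M_N)\in\mathrm{CP}_r^N:\ \sum_{k=1}^N(ZU_k)_+M_kV_k^\top=\hat Y\Big\},\qquad r=\min\{c,\operatorname{rank}Z\}. \tag{2}
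$$
Here $\hat Y$ is the optimal fit, and $U_k,V_k$ are computed from the residual. The case $c=1$ is the theorem of Mishkin and Pilanci. The description extends to the stationary points with any given fit, at any width.

- We prove that the prediction sets of networks with $c$ outputs are exactly the affine images of compact affine sections of the cones $\mathrm{CP}_c^N$. Input dimension $c+7$ suffices to obtain all of them, and dimension $c-1$ does not.

- We show that the order $c$ cannot be lowered and determine when semidefinite programming can describe these sets (Table 1). Both lower bounds hold on an open set of training data.

- We give four data points in $\mathbb R^3$ for which the min-norm regularization path is discontinuous.

**Table 1.** Prediction sets, up to affine isomorphism. All sets are nonempty.

| Outputs | Sets that occur |
|---|---|
| $c=1$ | exactly the polytopes |
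| $c=2$ | exactly the compact second-order cone representable sets |
| $c=3,4$ | exactly the compact sets representable with semidefinite blocks of order $c$ |
| $c\ge5$ | a class that grows strictly with $c$ and contains sets with no semidefinite representation |

Section 2 recalls the optimality conditions, Section 3 describes the optimal set, and Section 4 classifies prediction sets.

### 1.1. Related Work

**Scalar Outputs**: The theorem of Mishkin and Pilanci (2023) builds on the convex reformulation of Pilanci and Ergen (2020). Kim et al. (2025) express the polytope through the dual optimum and study its connectivity at finite width. They also design non-unique examples by starting from the dual problem, a strategy we follow. Del Grande et al. (2026) obtain finiteness of the support at infinite width from a dual certificate.

**Vector Outputs**: Sahiner et al. (2021) and Prakhya et al. (2025) write the training problem as a copositive or completely positive program, with cones whose order grows with $d$ or $n$. The closest work to ours is again Kim et al. (2025). They apply a general description of cone-constrained group lasso solutions to vector outputs and prove that $\mathcal O_m$ is connected for $m\ge nc+1$. To our knowledge, the polyhedral structure of the optimal neurons, the reduction to order $c$, and the converse are new. Nakhleh et al. (2024) prove almost sure uniqueness in a different model, with univariate inputs, free biases and a skip connection.

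**Lifts of Convex Sets**: We use the notion of a conic lift from Gouveia et al. (2013). Our lower bound on the order adapts the Ramsey argument of Fawzi (2019) and Averkov (2019) from semidefinite to completely positive cones. The threshold at five outputs uses a theorem of Bodirsky et al. (2022). Our converse is in the spirit of the universality of transportation polytopes (De Loera and Onn, 2006). Its proof uses the link between ReLUs and zonotopes (Bach, 2017) and the neighborliness of the trigonometric moment curve (Gale, 1963).

### 1.2. Notation

Norms and inner products are Euclidean or Frobenius unless marked otherwise. Inequalities between vectors are entrywise. We write $z_i^\top$ for the rows of $Z$, $e_a$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $[k]=\{1,\dots,k\}$. A *section* of a set is a nonempty intersection with an affine subspace. The cone $\mathrm{CP}_r$ is closed and convex, and $\mathrm{CP}_1=\mathbb R_+$.

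## 2. Dual Certificates

We begin with a standard optimality condition (see Haeffele and Vidal, 2017; Sahiner et al., 2021; Kim et al., 2025). To a matrix $\hat Y\in\mathbb R^{n\times c}$ we associate

$$
R=(Y-\hat Y)/\lambda,\qquad \phi(u)=R^\top(Zu)_+,\qquad \mathcal A=\{u:\|\phi(u)\|=\|u\|\}.
$$

We call $R$ a *certificate* if $\|\phi(u)\|\le\|u\|$ for all $u$.

**Lemma 2.1.** *(a) Optimal networks exist and share one fit $\hat Y$, whose $R$ is a certificate. A network is optimal if and only if*

$$
f_\theta(Z)=\hat Y,\qquad u_j\in\mathcal A\ \text{ and }\ v_j=\phi(u_j)\ \text{ for all }j. \tag{3}
$$

*(b) Conversely, if $\hat Y$ gives a certificate and some network satisfies (3), then $\hat Y$ is the optimal fit.*

*(c) Every point of $\mathcal P(Z')$ is attained at width $c(n+n')+1$.*

By part (c), prediction sets do not require infinite width. Proofs for this section and the next are in Appendix A.

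## 3. The Completely Positive Description

### 3.1. Describing the Optimal Set

Fix test inputs $Z'$, possibly none. A *cell* $\mathcal F\subseteq\mathbb R^d$ is a nonempty set obtained by prescribing the sign ($+$, $-$ or $0$) of each entry of $Zu$ and $Z'u$. There are finitely many cells, and each is open in its linear span. Let $P_{\mathcal F}$ be the orthogonal projection onto that span, and let $D_{\mathcal F}$ be the diagonal $0/1$ matrix marking the positive entries of $Zu$. On the closure $\bar{\mathcal F}$, the map $\phi$ agrees with the matrix

$$
T_{\mathcal F}=R^\top D_{\mathcal F}ZP_{\mathcal F},
$$

whose rank is at most $r=\min\{c,\operatorname{rank}Z\}$. Although $\mathcal A$ is defined by a quadratic equation on each cell, the certificate inequality makes it polyhedral.

**Proposition 3.1.** *For the optimal fit,*

$$
\mathcal A=\bigcup_{\mathcal F}\ \bar{\mathcal F}\cap\operatorname{Null}\big(I-T_{\mathcal F}^\top T_{\mathcal F}\big), \tag{4}
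$$

*and each of these cones has dimension at most $r$. Consequently there are $N\ge0$ and $U_1,\dots,U_N\in\mathbb R^{d\times r}$ such that:*

1. *$\mathcal A=\{0\}\cup\bigcup_kU_k\mathbb R^r_+$;*
2. *$(z^\top U_kx)_+=(z^\top U_k)_+x$ for all $x\ge0$ and every training or test input $z$;*
3. *$U_kx\ne0$ whenever $x\ge0$ and $x\ne0$.*

Set $V_k=R^\top(ZU_k)_+$ and define $\mathcal M$ by (2).

**Theorem 3.2.** *Let $m\ge m^*$. A network of width $m$ belongs to $\mathcal O_m$ if and only if its nonzero neurons can be written as*

$$
(u_j,v_j)=(U_{k_j}x_j,\ V_{k_j}x_j),\quad x_j\in\mathbb R^r_+,\qquad\text{with}\qquad \Big(\sum_{j:\,k_j=k}x_jx_j^\top\Big)_{k\in[N]}\in\mathcal M. \tag{5}
$$

*The set $\mathcal M$ is compact and convex, each of its points comes from an optimal network, and*

$$
\mathcal P(Z')=\Big\{\sum_{k=1}^N(Z'U_k)_+M_kV_k^\top:\ M\in\mathcal M\Big\}. \tag{6}
$$

When $c=1$, we may take each $U_k$ to be a unit vector. Then $V_k=\pm1$, the set $\mathcal M$ is the polytope of Mishkin and Pilanci, and a factorization $M_k=\sum_jx_j^2$ is a split of one neuron. For $c\ge2$ there is more freedom. Neurons in the same cone can be mixed by an orthogonal matrix, provided the new $x_j$ remain nonnegative. This changes their directions but preserves $M_k$.

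Equation (6) turns the minimization of a convex validation loss over all optimal networks into a convex program over $\mathcal M$. We make no claim about running time: finding $R$ amounts to training, and $N$ may be exponential in $d$.

### 3.2. Stationary Points and Narrow Networks

Call a diagonal matrix $D$ *admissible at $u$* if $D_{ii}$ is a subgradient of $(\cdot)_+$ at $z_i^\top u$ for every $i$. A network is *stationary* if, with $R$ and $\phi$ formed from its own fit,

$$
v_j=\phi(u_j),\qquad u_j=Z^\top D_jRv_j\quad\text{for some }D_j\text{ admissible at }u_j,
$$

for every $j$. By the chain rule for generalized gradients (Clarke, 1990), every local minimizer is stationary.

**Proposition 3.3.** *Let $\hat Y$ be any matrix. There are $U_k\in\mathbb R^{d\times r}$ such that, with $V_k=R^\top(ZU_k)_+$, the stationary networks of any width with fit $\hat Y$ are exactly those satisfying (5). They all have the same objective value.*

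Thus for $m<m^*$ the set $\mathcal O_m$ is a union of sets of the form (5), one for each fit that is best at width $m$.

### 3.3. The Min-Norm Path

For $c=1$, the convex reformulation of Pilanci and Ergen (2020) has one vector variable for each activation pattern and output sign. A nonzero variable $w$ represents the neuron $(w/\sqrt{\|w\|},\pm\sqrt{\|w\|})$, and solutions correspond to optimal networks. Mishkin and Pilanci (2023, Section 6) conjectured that the solution of least Euclidean norm always depends continuously on $\lambda$. The conjecture fails because $\mathcal A$ can gain directions at an isolated value of $\lambda$.

**Proposition 3.4.** *Let $z_{1,2}=(1,1,\pm\sqrt3)$, $z_{3,4}=2(1,-1,\pm\sqrt3)$ and $Y=(5,5,7,7)^\top$. The min-norm solution is discontinuous at $\lambda=8$. Its prediction at $(0,0,1)$ is $\sqrt3/2$ for $\lambda=8$, and $0$ for all other $\lambda$ sufficiently close to $8$.*

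The data extend the two-point example of Kim et al. (2025, Example 1) by one dimension.

## 4. Classification of Prediction Sets

We now show that Theorem 3.2 gives the only restriction on the shape of a prediction set. Proofs are in Appendix B.

### 4.1. Realizing Every Section

**Definition 4.1.** The class $\mathfrak C_c$ consists of the affine images of compact sections of $\mathrm{CP}_c^N$, for $N\ge1$.

This class is closed under affine images and sections. Moreover $\mathfrak C_c\subseteq\mathfrak C_{c+1}$, since $\mathrm{CP}_c$ is a section of $\mathrm{CP}_{c+1}$.

**Theorem 4.2.** *Let $c\ge1$ and $\lambda>0$. Every prediction set of networks with $c$ outputs belongs to $\mathfrak C_c$. Conversely, let $S\subset\mathbb R^q$ belong to $\mathfrak C_c$. There are a training set with input dimension $c+7$, a matrix $Z'$ of $q$ test inputs, and $\tau\in\mathbb R$ such that*

$$
\mathcal P(Z')=\{(p+\tau\mathbf 1)e_1^\top:\ p\in S\}.
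$$

For $c=1$, this says that every polytope occurs with eight input features. The next result shows that each further output produces new sets. Let $\mathcal B_c=\{M\in\mathrm{CP}_c:\operatorname{tr}M=1\}$.

**Proposition 4.3.** *For every $c\ge1$, we have $\mathcal B_{c+1}\in\mathfrak C_{c+1}\setminus\mathfrak C_c$.*

Hence blocks of order less than $c$ cannot describe all prediction sets with $c$ outputs, however many blocks are used. Theorem 3.2 also places every prediction set in $\mathfrak C_d$. The input dimension in Theorem 4.2 is therefore optimal up to the additive constant.

### 4.2. Semidefinite Representations

A set has a *semidefinite representation of order $k$* if it is an affine image of a section of a finite product of positive semidefinite cones, each of order at most $k$. Order one gives the polyhedra, and order two gives the second-order cone representable sets. A *spectrahedral shadow* is a set with such a representation of some order.

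**Proposition 4.4.** *Every nonempty compact set with a semidefinite representation of order $c$ belongs to $\mathfrak C_c$. For $c\le4$, the class contains no other sets. For $c\ge5$, its member $\mathcal B_c$ is not a spectrahedral shadow.*

Theorem 4.2 and Propositions 4.3 and 4.4 together give Table 1. For example, closed convex semialgebraic sets in the plane have representations of order two (Scheiderer, 2021). Every nonempty compact one is therefore a prediction set, up to affine isomorphism, for networks with nine inputs and two outputs.

### 4.3. Sensitivity to the Data

The datasets in Theorem 4.2 are finely tuned. The lower bounds, however, also hold for small datasets and survive perturbation of both inputs and targets.

**Proposition 4.5.** *Let $c\ge2$, $n=d=c$ and $\lambda>0$. For every $(Z,Y)$ in a nonempty open subset of $\mathbb R^{c\times c}\times\mathbb R^{c\times c}$, there are $c+3$ test inputs such that $\mathcal P(Z')\notin\mathfrak C_{c-1}$. If $c\ge5$, this prediction set is not a spectrahedral shadow.*

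In particular, assuming generic data does not restore the polytope description when there are two outputs.

## 5. Conclusion

We have described the optimal set of two-layer ReLU networks for any number of outputs and classified the resulting prediction sets. The number of outputs governs their geometry: one output gives linear programming, two give second-order cone programming, and four is the largest number for which semidefinite programming always suffices. The description also applies to other losses, including cross-entropy (Appendix C).

Two questions remain. The least input dimension that realizes all of $\mathfrak C_c$ lies between $c$ and $c+7$, and we do not know its value. Also, for $m<m^*$ we describe the minimizers with each fit, but do not determine which fits are best.

## A. The Completely Positive Description: Proofs

### A.1. Dual Certificates

**Proof of Lemma 2.1.** Associate with a neuron the vector

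$$
\big((Zu)_+v^\top,\ (Z'u)_+v^\top,\ \|u\|^2+\|v\|^2\big)\in\mathbb R^{c(n+n')+1}.
$$

Scaling the neuron by $\sqrt t$ multiplies this vector by $t$. By Carathéodory's theorem for cones, every network can be replaced by one of width $c(n+n')+1$ with the same objective and test predictions. At that width $J$ is continuous and coercive. This proves existence and (c).

For any $\hat Y$, we have $\langle R,f_\theta(Z)\rangle=\sum_jv_j^\top\phi(u_j)$. Substituting $Y=\hat Y+\lambda R$ in (1) gives

$$
J(\theta)=C+\frac12\|f_\theta(Z)-\hat Y\|^2+\frac\lambda2\sum_j\Big(\|v_j-\phi(u_j)\|^2+\|u_j\|^2-\|\phi(u_j)\|^2\Big), \tag{7}
$$

where $C=\frac{\lambda^2}2\|R\|^2+\lambda\langle R,\hat Y\rangle$. If $R$ is a certificate, then $J\ge C$, with equality exactly when (3) holds. This proves (b).

Now let $\hat Y$ be the fit of an optimal network $\theta^*$. Appending the neuron $\sqrt t\,(u,\phi(u))$ changes (7) by

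$$
\frac{\lambda t}2\big(\|u\|^2-\|\phi(u)\|^2\big)+o(t),
$$

so $R$ is a certificate. The function $t\mapsto J(\sqrt t\,\theta^*)$ has derivative zero at $t=1$, so the sum in (7) vanishes at $\theta^*$. Hence $\min J=C$, and (a) follows. ∎

### A.2. Describing the Optimal Set

**Proof of Proposition 3.1.** Let $u\in\mathcal A$ lie in the cell $\mathcal F$, and write $T=T_{\mathcal F}$. The quadratic form $w\mapsto\|w\|^2-\|Tw\|^2$ is nonnegative on $\mathcal F$ and vanishes at $u$. Since $\mathcal F$ is open in its span, the gradient $2(u-T^\top Tu)$ is orthogonal to that span. It also lies in the span, so $u=T^\top Tu$.

Conversely, if $u\in\bar{\mathcal F}$ and $u=T^\top Tu$, then $\|u\|=\|Tu\|=\|\phi(u)\|$. This proves (4). The null space in (4) lies in the range of $T^\top$, so its dimension is at most $r$.

Each cone in (4) is polyhedral. By Carathéodory's theorem, each nonzero one is a finite union of cones generated by linearly independent vectors. Take these generators as the columns of $U_k$, repeating a column if there are fewer than $r$. Properties 1 and 3 follow. The columns of $U_k$ lie in one closed cell, so the entries of $z^\top U_k$ are all nonnegative or all nonpositive. This gives property 2. ∎

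**Proof of Theorem 3.2.** For $m\ge m^*$, the set $\mathcal O_m$ consists of the networks of width $m$ that satisfy (3). Property 2 gives $\phi(U_kx)=V_kx$ for $x\ge0$. By property 1, the nonzero neurons allowed in (3) are therefore exactly the nonzero pairs $(U_kx,V_kx)$ with $x\ge0$. Such a neuron contributes

$$
(ZU_kx)_+(V_kx)^\top=(ZU_k)_+\,xx^\top V_k^\top
$$

to the fit, and the same formula holds with $Z'$. Summing over neurons shows that (3) is equivalent to (5). Every point of $\mathcal M$ has nonnegative factorizations and so comes from an optimal network. This proves (6).

The set $\mathcal M$ is closed and convex. By property 3, there is $\kappa>0$ such that $\|V_kx\|=\|U_kx\|\ge\kappa\|x\|$ for all $k$ and $x\ge0$. Taking the inner product of the equation in (2) with $R$ gives

$$
\langle R,\hat Y\rangle=\sum_k\operatorname{tr}(V_kM_kV_k^\top)\ge\kappa^2\sum_k\operatorname{tr}M_k .
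$$

Thus $\mathcal M$ is bounded. ∎

### A.3. Stationary Points and Narrow Networks

**Proof of Proposition 3.3.** Let $\mathcal A'$ be the set of $u$ such that $u=Z^\top DR\phi(u)$ for some $D$ admissible at $u$. The stationary networks with fit $\hat Y$ are given by (3) with $\mathcal A'$ in place of $\mathcal A$. Since $DZu=(Zu)_+$, taking the inner product with $u$ shows that $\|u\|=\|\phi(u)\|$ on $\mathcal A'$. By (7), all these networks have objective value $C$.

Fix a cell $\mathcal F$ and signs $\epsilon\in\{\pm1\}^n$, and put $\rho(u)=RT_{\mathcal F}u$. Consider the pairs $(u,t)\in\bar{\mathcal F}\times\mathbb R^n$ with $u=Z^\top t$ and

$$
\begin{cases}
t_i=\rho_i(u)&\text{if }z_i^\top w>0\text{ for }w\in\mathcal F,\\
t_i=0&\text{if }z_i^\top w<0\text{ for }w\in\mathcal F,\\
0\le\epsilon_it_i\le\epsilon_i\rho_i(u)&\text{if }z_i^\top w=0\text{ for }w\in\mathcal F.
\end{cases}
$$

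These pairs form a polyhedral cone. Its projection to $u$ is a polyhedral cone contained in $\bar{\mathcal F}\cap\mathcal A'$. As $\mathcal F$ and $\epsilon$ vary, these projections cover $\mathcal A'$.

The polynomial $\|u\|^2-\|T_{\mathcal F}u\|^2$ vanishes on the projected cone, and hence on its span. So $T_{\mathcal F}$ is injective on that span, which therefore has dimension at most $r$. The construction of the $U_k$ and the derivation of (5) in Appendix A.2 now apply to $\mathcal A'$. ∎

### A.4. The Min-Norm Path

**Proof of Proposition 3.4.** If $R$ has positive entries, then

$$
\phi(u)=\max_{I\subseteq[4]}p_I^\top u,\qquad p_I=\sum_{i\in I}R_iz_i .
$$

Such an $R$ is a certificate exactly when all $\|p_I\|\le1$. In that case the nonzero points of $\mathcal A$ are the positive multiples of those $p_I$ with norm one.

Take $R^0=(2,2,1,1)^\top/8$. Then $16\|p_I\|^2$ equals $5$ for singletons, $13$ for triples, $8$ for $\{1,2\}$ and $\{3,4\}$, and $4$ for $\{1,4\}$ and $\{2,3\}$. It equals $16$ for $[4]$, $\{1,3\}$ and $\{2,4\}$. Thus $R^0$ is a certificate with three directions, $u^0=(1,0,0)$ and $u^\pm=(1,0,\pm\sqrt3)/2$. Their features are

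$$
(Zu^0)_+=(1,1,2,2)^\top,\quad (Zu^+)_+=(2,0,4,0)^\top,\quad (Zu^-)_+=(0,2,0,4)^\top. \tag{8}
$$

Since $Y-8R^0=3(Zu^0)_+$, Lemma 2.1 shows that this is the optimal fit at $\lambda=8$. The coefficients of the three features range over $(3-2t,t,t)$ for $0\le t\le3/2$. No entry of $Zu^0$ or $Zu^\pm$ is zero, so each direction belongs to exactly one variable of the convex program, and these three variables are distinct. The squared norm of the solution is $(3-2t)^2+2t^2$, which is least at $t=1$. The resulting prediction at $(0,0,1)$ is $\sqrt3/2$.

For general $\lambda$, let $R$ be the optimal certificate. For any other certificate $R'$, condition (3) gives

$$
\langle R',\hat Y\rangle\le\sum_j\|u_j\|\|v_j\|=\langle R,\hat Y\rangle .
$$

Hence $R$ is the projection of $Y/\lambda$ onto the closed convex set of certificates, and it is continuous in $\lambda$. Reflecting the third coordinate preserves the dataset, so uniqueness of the fit gives $R=(a,a,b/2,b/2)^\top$. We compute

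$$
\|p_{[4]}\|^2=4(a+b)^2+4(a-b)^2,\qquad \|p_{\{1,3\}}\|^2=\|p_{\{2,4\}}\|^2=4(a+b)^2+(a-b)^2 .
$$

For $\lambda$ near $8$, the entries of $R$ are positive, all other $p_I$ have norm below one, and the fit is nonzero. Therefore $\|p_{[4]}\|=1$.

If $a=b$, then $R=R^0$ and (8) forces $\hat Y_3=2\hat Y_1$. This reads $7-\lambda/8=10-\lambda/2$, so $\lambda=8$. For every other nearby $\lambda$ we thus have $a\ne b$, and $p_{[4]}$ is the only optimal direction. Its third coordinate is zero, so the prediction at $(0,0,1)$ vanishes. The variables that carried $u^\pm$ at $\lambda=8$ vanish as well. ∎

## B. Classification: Proofs

### B.1. Realizing Every Section

The first claim of Theorem 4.2 follows from (6). For the converse, we first rewrite $S$ using equations that involve few blocks. We then build a certificate whose set $\mathcal A$ contains a separate cone for each block, and impose each equation with one training input.

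A *three-term system* has unknown blocks $M_1,\dots,M_K\in\mathrm{CP}_c$. Some blocks may be restricted to prescribed rays $\{t\xi\xi^\top:t\ge0\}$ with $\xi\ge0$. The system has finitely many equations, each of the form

$$
\sum_{k\in I}M_k(\zeta_k\mathbf 1+h)=b,\qquad |I|\le3,\quad \zeta_k\ge0,\quad h\in\mathbb R^c_+,\quad h_1=0. \tag{9}
$$

**Lemma B.1.** *Let $S\subset\mathbb R^q$ belong to $\mathfrak C_c$. There is a three-term system with an even number $K\ge4$ of blocks whose solution set $X$ has two properties.*

1. *The blocks are partitioned into pairs, and on $X$ each pair sums to the same fixed matrix $\Gamma$.*
2. *Certain blocks have the form $M_{k_i}=t_ie_1e_1^\top$, $i\in[q]$, and $(t_1,\dots,t_q)$ ranges over $S+\tau\mathbf 1$ for some $\tau$.*

*Proof.* Write $S=\pi(X_0)$, where $\pi$ is affine and $X_0=\mathcal L\cap\mathrm{CP}_c^{N}$ is a compact section. For now we allow two kinds of equations in at most three blocks: matrix equations $\sum_k\pm M_k=B$, and vector equations $\sum_k\zeta_kM_k\mathbf 1=b$ with real $\zeta_k$.

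For $1\le a\le a'\le c$, put $\xi_{aa'}=(e_a+e_{a'})/2$ and $E_{aa'}=\xi_{aa'}\xi_{aa'}^\top$. These matrices form a basis of the symmetric matrices. A block restricted to the form $T=tE_{aa'}$ is said to have *type* $aa'$ and *value* $t$. It satisfies $T\mathbf 1=t\xi_{aa'}$.

**Coordinates**: For each original block $M$, add one block $T_{aa'}$ of each type and require

$$
M+\sum_{a\le a'}T_{aa'}=\gamma\sum_{a\le a'}E_{aa'} .
$$

The values of the new blocks are affine coordinates for $M$. They are nonnegative on $X_0$ if $\gamma$ is large. Additional blocks for the partial sums break this equation into equations with at most three terms.

**Changing types**: For $a<a'$, blocks $T,T',T''$ of types $aa'$, $aa$, $a'a'$ satisfy $2T\mathbf 1=T'\mathbf 1+T''\mathbf 1$ exactly when their values agree. Using this equation at most twice, we copy each coordinate into a block of type $11$.

**Affine functions**: The equations of $\mathcal L$ and the coordinates of $\pi$ are now given by affine functions $\beta_0+\sum_l\beta_lt_l$ of values of type $11$. For each function, add blocks of type $11$ with values $p_0=\tau+\beta_0$ and $p_l=p_{l-1}+\beta_lt_l$. These relations are vector equations, and the values are nonnegative on $X_0$ if $\tau$ is large. For an equation of $\mathcal L$, require the last value to equal $\tau$. For the $i$th coordinate of $\pi$, call the last block $M_{k_i}$.

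Every solution now restricts to a point of $X_0$, and every point of $X_0$ extends to exactly one solution. The extension is affine, so all blocks are bounded.

**Removing signs**: Let $\Gamma$ be a multiple of $\sum E_{aa'}$ so large that $\Gamma-M\in\mathrm{CP}_c$ for every block $M$ of every solution. Pair each block $M$ with a new block $M^\circ$ and require $M+M^\circ=\Gamma$. Substituting $\Gamma-M^\circ$ for $M$ wherever its coefficient is negative makes all coefficients nonnegative. The vector equations then have the form (9) with $h=0$. Each matrix equation is equivalent to its products with the basis $\mathbf 1,e_2,\dots,e_c$, and these also have the form (9). ∎

Next we construct the directions. Identify $\mathbb R^2$ with $\mathbb C$, let $\omega=e^{2\pi\mathrm i/K}$, and let $\Delta$ be the regular polygon with vertices $\omega^k$. Define

$$
\Pi=5^{-1/2}\big([0,1]\times[-1,1]\times\Delta\times\Delta\times\Delta\big)\subset\mathbb R^8 .
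$$

Since $K$ is even, $\Delta$ is centrally symmetric and is a sum of segments $[-w,w]=[0,w]+[0,-w]$. Hence $\Pi=\sum_{w\in\mathcal W}[0,w]$ for a finite set $\mathcal W$, each element of which lies in one of the five factors.

The set $\Pi$ lies in the unit ball. Its unit vectors form a finite set $\mathcal V$, namely the vertices with first coordinate $5^{-1/2}$. Its support function therefore satisfies

$$
\ell(\bar u):=\sum_{w\in\mathcal W}(w^\top\bar u)_+=\max_{s\in\Pi}s^\top\bar u\le\|\bar u\|, \tag{10}
$$

with equality exactly at the nonnegative multiples of points of $\mathcal V$. We call the following $2K$ points of $\mathcal V$ *marked*:

$$
s_k=5^{-1/2}(1,1,\omega^k,\omega^{2k},\omega^{3k}),\qquad \bar s_k=5^{-1/2}(1,-1,\omega^k,\omega^{2k},\omega^{3k}),\qquad k\in[K].
$$

**Lemma B.2.** *Suppose either that $\mathcal I$ is one point of $\mathcal J=\mathcal V$, or that $\mathcal I$ consists of at most three of the $s_k$ and $\mathcal J$ is the set of marked points. For any real numbers $(\zeta_s)_{s\in\mathcal I}$ and $\eta$, there is $w\in\mathbb R^8$ with $w^\top s=\zeta_s$ on $\mathcal I$ and $w^\top s\le-\eta$ on $\mathcal J\setminus\mathcal I$.*

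*Proof.* The set $\mathcal V$ lies on a sphere in an affine hyperplane that misses the origin. Any three of its points are therefore linearly independent, so we can prescribe the values on $\mathcal I$. It remains to add a large multiple of a linear functional that is zero on $\mathcal I$ and negative on $\mathcal J\setminus\mathcal I$.

For $\mathcal I=\{s\}$, use $s'\mapsto s^\top s'-1$. This agrees with a linear functional on $\mathcal V$, where the first coordinate is constant.

For $\mathcal I=\{s_l:l\in I\}$ with $|I|\le3$, the expression

$$
-\prod_{l\in I}\big(1-\cos(2\pi(k-l)/K)\big)
$$

is a trigonometric polynomial of degree at most three in $2\pi k/K$. It is thus the value of one linear functional at both $s_k$ and $\bar s_k$. It vanishes for $k\in I$ and is negative otherwise. Adding the second coordinate minus the first keeps the values at the $s_k$ and makes those at the $\bar s_k$ negative. ∎

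**Proof of Theorem 4.2.** Take the system of Lemma B.1. For $w\in\mathbb R^8$ and $h\in\mathbb R^c$ with $h_1=0$, write $z(w,h)=(w,h_2,\dots,h_c)\in\mathbb R^{c+7}$. For $s\in\mathcal V$ and $\xi\in\mathbb R^c$, define the neuron $\nu(s,\xi)=(u,v)$ by

$$
u=\big((\mathbf 1^\top\xi)s,\ \xi_2,\dots,\xi_c\big),\qquad v=G\xi:=(\mathbf 1^\top\xi,\ \xi_2,\dots,\xi_c).
$$

The matrix $G$ is invertible, $Ge_1=e_1$, and

$$
z(w,h)^\top u=\big((w^\top s)\mathbf 1+h\big)^\top\xi . \tag{11}
$$

Assign a cone $\mathcal C_s\subseteq\mathbb R^c_+$ to each $s\in\mathcal V$. It is $\{0\}$ if $s$ is unmarked. It is $\mathbb R_+\xi$ if $s=s_k$ and $M_k$ is restricted to multiples of $\xi\xi^\top$. Otherwise it is $\mathbb R^c_+$. Write $\mathcal C_s=\{\xi\ge0:g^\top\xi\le0\text{ for all }g\in\mathcal G_s\}$ with $\mathcal G_s$ finite.

**Training inputs**: We use four groups.

- (a) The inputs $z(w,0)$ for $w\in\mathcal W$, and $z(0,e_a)$ for $2\le a\le c$.
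- (b) The input $z(w^\dagger,\mathbf 1-e_1)$ with $w^\dagger=(-\sqrt5,0,\dots,0)$. Here (11) equals $-\xi_1$.
- (c) For each $s\in\mathcal V$ and $g\in\mathcal G_s$, an input $z(w,h)$ with $h=g-g_1\mathbf 1$. We choose $w^\top s=g_1$, and $w^\top s'\le-\|h\|_\infty$ at all other $s'\in\mathcal V$.
- (d) For each equation (9), an input $z(w,h)$ with $w^\top s_k=\zeta_k$ for $k\in I$, and $w^\top s\le-\|h\|_\infty$ at all other marked points.

Lemma B.2 provides the vectors $w$ in (c) and (d).

**Targets**: Given $M\in X$, build a network $\theta_M$ as follows. For each $k$, factor $M_k=\sum\xi\xi^\top$ with $\xi\in\mathcal C_{s_k}$ and include the neurons $\nu(s_k,\xi)$. Also factor $\Gamma-M_k=\sum\xi\xi^\top$ with $\xi\ge0$ and include the neurons $\nu(\bar s_k,\xi)$.

We claim that the training fit of $\theta_M$ does not depend on $M$. By (11), its prediction is zero on groups (b) and (c), and is $Gb$ at the input for equation (9). At $z(0,e_a)$ it is $KG\Gamma e_a$. At $z(w,0)$ with $w\in\mathcal W$ it is

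$$
G\sum_k\Big[\big((w^\top s_k)_+-(w^\top\bar s_k)_+\big)M_k+(w^\top\bar s_k)_+\Gamma\Big]\mathbf 1 .
$$

Because $w$ lies in a single factor, the coefficient of $M_k$ is independent of $k$. Since $\sum_kM_k=K\Gamma/2$, the claim follows.

Call the common fit $\hat Y$. Let $R$ have row $e_1^\top$ at each input $z(w,0)$ of group (a), row $e_a^\top$ at the input $z(0,e_a)$ of that group, and zero rows elsewhere. Set $Y=\hat Y+\lambda R$.

**Each $\theta_M$ is optimal**: For $u=(\bar u,x_2,\dots,x_c)$, we have

$$
\phi(u)=\big(\ell(\bar u),(x_2)_+,\dots,(x_c)_+\big).
$$

By (10), $R$ is a certificate and

$$
\mathcal A=\{(x_1s,x_2,\dots,x_c):\ s\in\mathcal V,\ x\in\mathbb R^c_+\},
$$

with $\phi(u)=x$ at these points. Every $\theta_M$ thus satisfies (3) and is optimal by Lemma 2.1.

**Each optimal network solves the system**: Let $\theta$ be optimal, and discard its zero neurons. By (3), its fit is $\hat Y$, and each neuron equals $\nu(s,\xi)$ for some $s\in\mathcal V$ and some $\xi$ with $G\xi\ge0$ and $G\xi\ne0$. The output weights are nonnegative and nonzero. Hence a zero prediction at an input $z$ forces $z^\top u\le0$ for every neuron.

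Group (b) therefore gives $\xi_1\ge0$, so $\xi\ge0$. Group (c) then gives $\xi\in\mathcal C_s$. In particular, only marked points $s$ occur. Let $M_k$ be the sum of $\xi\xi^\top$ over the neurons with $s=s_k$. These blocks are completely positive and obey the ray restrictions. By (11), the prediction at an input of group (d) is

$$
G\sum_{k\in I}M_k(\zeta_k\mathbf 1+h).
$$

It equals $Gb$, so (9) holds and $M\in X$.

**Test inputs**: For $i\in[q]$, take an input $z(w,0)$ with $w^\top s_{k_i}=1$ and $w^\top s\le0$ on the rest of $\mathcal V$. An optimal network predicts $GM_{k_i}\mathbf 1=t_ie_1$ there. The two preceding steps show that $M$ ranges over exactly $X$. Hence $(t_1,\dots,t_q)$ ranges over $S+\tau\mathbf 1$. ∎

**Proof of Proposition 4.3.** Membership in $\mathfrak C_{c+1}$ is immediate. Suppose that $\mathcal B_{c+1}=\pi(X)$ for an affine map $\pi$ and a section $X$ of $\mathrm{CP}_c^N$. For $t\in\mathbb N$, let $y_t$ be the unit vector in the direction $(1,t,\dots,t^c)$. Any $c+1$ of these vectors are linearly independent. Choose $A^t\in X$ with $\pi(A^t)=y_ty_t^\top$, and fix a nonnegative factorization of each block $A^t_k$.

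For a finite set $T\subset\mathbb N$, a block $k$ and a nonempty $\sigma\subseteq[c]$, collect the factors of the matrices $A^t_k$, $t\in T$, whose support is exactly $\sigma$. Let $E^T_{k,\sigma}$ be their span. Color each $c$-element set $T$ by the list $(\dim E^T_{k,\sigma})_{k,\sigma}$. There are finitely many colors. By Ramsey's theorem for hypergraphs, there is a set $W$ of size $c+1$ whose $c$-element subsets all have the same color.

Each $E^W_{k,\sigma}$ has dimension at most $c$, so it equals $E^T_{k,\sigma}$ for some $c$-element subset $T\subset W$. Since the colors agree, it equals $E^T_{k,\sigma}$ for every such subset. Fix a decomposition $W=T\cup\{t_0\}$. Then $E^{\{t_0\}}_{k,\sigma}\subseteq E^T_{k,\sigma}$ for all $k$ and $\sigma$.

Fix $k$ and $\sigma$, and let the columns of $F$ be the factors collected for $T$. By the inclusion, the factors of $A^{t_0}_k$ with support $\sigma$ contribute a matrix $FHF^\top$ with $H\succeq0$. For small $\epsilon>0$,

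$$
FF^\top-\epsilon FHF^\top=F_\epsilon F_\epsilon^\top,\qquad F_\epsilon=F(I-\epsilon H)^{1/2}.
$$

The rows of $F$ indexed by $\sigma$ are strictly positive and the others are zero. Hence $F_\epsilon$ is entrywise nonnegative for small $\epsilon$. Summing over $\sigma$ in each block shows that the affine combination

$$
A=\frac1{c-\epsilon}\Big(\sum_{t\in T}A^t-\epsilon A^{t_0}\Big)
$$

belongs to $X$. Now take $y\ne0$ orthogonal to all $y_t$ with $t\in T$. Then

$$
y^\top\pi(A)y=-\frac{\epsilon\,(y^\top y_{t_0})^2}{c-\epsilon}<0,
$$

which contradicts $\pi(A)\in\mathcal B_{c+1}$. ∎

### B.2. Semidefinite Representations

We use three published facts.

- For $c\le4$, $\mathrm{CP}_c$ is the set of positive semidefinite matrices with nonnegative entries (Maxfield and Minc, 1962).
- For $c\ge5$, the copositive cone $\{A=A^\top:x^\top Ax\ge0\text{ for all }x\in\mathbb R^c_+\}$ is not a spectrahedral shadow (Bodirsky et al., 2022).
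- The linear functionals that are nonnegative on a spectrahedral shadow form a spectrahedral shadow (see Gouveia and Netzer, 2011).

**Proof of Proposition 4.4.** For $c\le4$, the first fact gives every member of $\mathfrak C_c$ a semidefinite representation of order $c$. The copositive cone is the set of linear functionals that are nonnegative on $\mathcal B_c$. The other two facts therefore show that $\mathcal B_c$ is not a spectrahedral shadow for $c\ge5$.

It remains to prove the first claim. Points belong to $\mathfrak C_c$, so let $S=\pi(\mathcal L\cap\mathcal K)$ be compact and not a point. Here $\mathcal K$ is a product of semidefinite cones of order at most $c$. Choose the representation so that the sum of the orders is least. Then $\mathcal L$ meets the interior of $\mathcal K$. Otherwise the section would lie in a proper face, which is a product of semidefinite cones of smaller total order.

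We claim that $\mathcal L\cap\mathcal K$ is bounded. If not, it has a recession direction $D\in\mathcal K\setminus\{0\}$. Since $S$ is bounded, $\pi$ is constant along $D$. Let $\varrho$ restrict each block, as a quadratic form, to the kernel of the corresponding block of $D$. Put

$$
X'=\{A\in\mathcal L:\varrho(A)\succeq0\}\supseteq\mathcal L\cap\mathcal K .
$$

If $A\in\mathcal L$ and $\varrho(A)\succ0$, then $A+tD\in\mathcal K$ for large $t$ by the Schur complement criterion, so $\pi(A)\in S$. Such points are dense in $X'$ because $\mathcal L$ meets the interior of $\mathcal K$. As $S$ is closed, $\pi(X')=S$.

The set $X'$ is invariant under translation by any direction of $\mathcal L$ that lies in $\ker\varrho$. Since $S$ is bounded, $\pi$ is constant along these directions, so its restriction to $\mathcal L$ factors through $\varrho$. Thus $S$ is an affine image of $\varrho(X')$. This is a section of a product of smaller total order, a contradiction.

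Pad the blocks with zeros to order $c$. The linear map

$$
(M_\Sigma)_\Sigma\mapsto\sum_\Sigma\Sigma M_\Sigma\Sigma,
$$

where $\Sigma$ ranges over the diagonal sign matrices, sends $\mathrm{CP}_c^{2^c}$ onto the semidefinite cone. Indeed, every vector has the form $\Sigma x$ with $x\ge0$. The map preserves total trace. Applying it in each block, the preimage of our compact section is a compact section of a power of $\mathrm{CP}_c$. Hence $S\in\mathfrak C_c$. ∎

### B.3. Sensitivity to the Data

**Proof of Proposition 4.5.** For $w\in\mathbb R^c$, put $\sigma(w)=w_2+\dots+w_c$. Let $\mathcal K_0\subseteq\mathrm{CP}_c$ be the convex cone generated by the matrices $ww^\top$ with $w\ge0$ and $w_1\le\sigma(w)$. These vectors $w$ contain an open set, so $\mathcal K_0$ has nonempty interior among symmetric matrices.

For invertible $Z$ and $Y$, take the polar decomposition $Z^{-1}Y=AQ$, with $A\succ0$ and $Q$ orthogonal. We require that:

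1. all off-diagonal entries of $H=(ZZ^\top)^{-1}$ are negative;
2. $M_0=ZAZ^\top-\lambda I$ lies in the interior of $\mathcal K_0$.

These conditions are open, since the polar decomposition is continuous on invertible matrices. To satisfy them, choose $Z$ and $M_0$ first and set $Y=(M_0+\lambda I)Z^{-\top}$.

Let $R=Z^{-\top}Q$ and $\hat Y=M_0R$, so that $Y=\hat Y+\lambda R$. Write $Zu=w=w_+-w_-$, with positive and negative parts $w_\pm\ge0$. Then $\phi(u)=R^\top w_+$ and

$$
\|u\|^2-\|\phi(u)\|^2=w^\top Hw-w_+^\top Hw_+=w_-^\top Hw_--2w_+^\top Hw_- .
$$

The vectors $w_+$ and $w_-$ have disjoint supports. By condition 1, the right side is nonnegative and vanishes exactly when $w\ge0$. Lemma 2.1 now shows that the optimal networks are exactly those with

$$
(u_j,v_j)=(Z^{-1}w^j,\ R^\top w^j),\qquad w^j\ge0,\qquad \sum_jw^j(w^j)^\top=M_0 .
$$

At the input $Z^\top a$, such a network predicts $R^\top g(a)$, where $g(a)=\sum_j(a^\top w^j)_+w^j$. Since $R$ is invertible, $g(a)$ is a linear function of the prediction.

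Define $a_t$ by $a_t^\top w=w_1-t\sigma(w)$. Use the test inputs $Z^\top a$ for $a=a_1,a_2,a_3$ and $a=a_2+e_i$, $i\in[c]$. We have

$$
g(a_1)-2g(a_2)+g(a_3)=\sum_j\big(\sigma(w^j)-|w^j_1-2\sigma(w^j)|\big)_+\,w^j .
$$

Consider the section of $\mathcal P(Z')$ on which this vector vanishes. It comes from the networks in which every $w^j$ satisfies either $w_1\le\sigma(w)$ or $w_1\ge3\sigma(w)$. In the first case, $a_2^\top w$ and $(a_2+e_i)^\top w$ are both nonpositive. In the second case, both are nonnegative. On this section, therefore,

$$
g(a_2+e_i)-g(a_2)=M'e_i,\qquad M'=\sum_{j:\ w^j_1\ge3\sigma(w^j)}w^j(w^j)^\top ,
$$

so $M'$ is a linear function of the predictions.

The cone $\{w\ge0:w_1\ge3\sigma(w)\}$ equals $U\mathbb R^c_+$ for an invertible matrix $U$. Hence $M'=UMU^\top$ with $M\in\mathrm{CP}_c$. For small $\epsilon>0$, every $M\in\mathrm{CP}_c$ of trace $\epsilon$ occurs, because $M_0-UMU^\top\in\mathcal K_0$ by condition 2. Adding the equation $\operatorname{tr}M=\epsilon$ exhibits $\mathcal B_c$ as an affine image of a section of $\mathcal P(Z')$.

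Both $\mathfrak C_{c-1}$ and the class of spectrahedral shadows are closed under these operations. Propositions 4.3 and 4.4 complete the proof. ∎

## C. Extension to General Losses

Replace the squared error by a differentiable, strictly convex function $L$ of the fit that is bounded below, and set $R=-\nabla L(\hat Y)/\lambda$. Identity (7) then holds with $C=L(\hat Y)+\lambda\langle R,\hat Y\rangle$ and with the squared distance replaced by

$$
L(F)-L(\hat Y)-\langle\nabla L(\hat Y),F-\hat Y\rangle,\qquad F=f_\theta(Z).
$$

This term is nonnegative, vanishes only at $F=\hat Y$, and is $o(\|F-\hat Y\|)$. These are the only properties of the squared distance used in Appendices A.1–A.3. Hence Lemma 2.1, Proposition 3.1, Theorem 3.2 and Proposition 3.3 hold for $L$, and its prediction sets lie in $\mathfrak C_c$.

For softmax cross-entropy with $c\ge2$ classes, projecting each $v_j$ onto $\mathbf 1^\perp$ preserves the loss. It lowers the penalty unless every $v_j$ already lies in $\mathbf 1^\perp$. The loss is strictly convex on fits whose rows lie in $\mathbf 1^\perp$, so the problem reduces to one with $c-1$ outputs. Its prediction sets lie in $\mathfrak C_{c-1}$. They are polytopes for two classes and spectrahedral shadows for up to five.
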